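# Contraction of Gradient-based Partitioning via Exact Cluster Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning trains one model for each group of statistically similar clients, without knowing the groups in advance. Kim, Kim and de Veciana (2024) showed that their algorithm CFL-GP, which applies spectral clustering to averaged gradients, contracts towards the optimal models from any initialization. Their proof uses a Gaussian matrix concentration inequality and tracks the effect of misclustered clients on both the labels and the updates. We give a short, elementary proof of this theorem. A second-moment calculation shows that, under its hypotheses, with high probability no client is misclustered at all. The update is then an ordinary stochastic gradient step. The argument needs neither Gaussian noise nor bounded iterates, and it gives an earlier starting time, a smaller contraction factor and a smaller error term.

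## 1. Introduction

Federated learning lets many clients train a model together while keeping their data private (McMahan et al., 2017). When their data come from several distributions, one model may serve them poorly. *Clustered Federated Learning* (CFL) instead partitions the clients and trains a model for each part (Sattler et al., 2020; Mansour et al., 2020; Ghosh et al., 2020).

The partition and the models are learned together, so errors in one can corrupt the other. Kim, Kim and de Veciana (2024), henceforth KKV, proposed the algorithm CFL-GP and proved that its updates eventually contract towards the optimal models, however it is initialized. Their proof first bounds the number of misclustered clients, using a matrix concentration inequality from free probability (Bandeira et al., 2021). It then shows by a counting argument that the cluster labels survive these errors. Finally, it bounds the bias and variance that the errors add to the update. This suggests a question:

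*"In the regime covered by the theorem, are there any clustering errors left to control?"*

With high probability there are none. Our contributions follow from this observation.

**A simpler proof:** We prove Theorem 1 of KKV from the orthogonality of noise terms, Pythagoras' theorem, Markov's inequality and the textbook estimate for one gradient step. The matrix concentration, the counting argument and the analysis of wrongly assigned gradients all disappear. The complete proof is in Appendix B.

**A stronger statement:** The proof needs only a variance bound on the noise. It removes two of the three error terms and improves the remaining one. The original statement is recovered as Corollary 1.

The individual tools are classical, and Appendix A credits them.

## 2. System Model

We work in the setting analyzed by KKV. There are $C$ clients and $K$ distributions $\mathcal D_1,\dots,\mathcal D_K$. Client $c$ samples from $\mathcal D_{k_c^*}$. The *true classes* $\mathcal S_k^*=\{c:k_c^*=k\}$ are nonempty, and $\rho=\min_k|\mathcal S_k^*|/C$. For $\theta\in\mathbb R^d$, the population loss of class $k$ is $F_k(\theta)=\mathbb E_{x\sim\mathcal D_k}[l(x,\theta)]$, and $\theta_k^*$ denotes its minimizer.

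In round $t$, client $c$ draws a minibatch $\mathcal X_c^{(t)}$ of size $b$. The minibatches are independent of each other and of the initial state. The minibatch gradient is

$$\nabla f(\mathcal X_c^{(t)},\theta)=\nabla F_{k_c^*}(\theta)+e_c^{(t)}(\theta),\tag{1}$$

where the noise $e_c^{(t)}(\theta)$ has mean zero for each fixed $\theta$.

**Notation:** We write $[K]=\{1,\dots,K\}$. The Euclidean norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$.

## 3. Algorithm

We recall CFL-GP (KKV, Algorithms 1–3). At the start of round $t=0,1,\dots$, the server holds models $\theta_1^{(t)},\dots,\theta_K^{(t)}$ and a partition $\mathcal S_1^{(t)},\dots,\mathcal S_K^{(t)}$ of the clients. Both are initially arbitrary.

**Model update.** With learning rate $\gamma$, each model $m\in[K]$ moves to

$$\theta_m^{(t+1)}=\theta_m^{(t)}-\gamma\sum_{c\in\mathcal S_m^{(t)}}\nabla f(\mathcal X_c^{(t)},\theta_m^{(t)}).\tag{2}$$

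**Cluster update.** In rounds $1,1+P,1+2P,\dots$ before a cutoff $T_{\rm cl}$, the server also broadcasts one model, cycling through the $K$ indices. It collects every client's gradient at that model, updates the clients' features and recomputes the partition. In the other rounds, the features and the partition are unchanged.

Let $\mathcal T_j(t)$ be the deterministic set of rounds before $t$ in which model $j$ is broadcast. At the start of round $t$, the feature of client $c$ is a vector in $\mathbb R^{Kd}$ whose $j$-th block is the running average (KKV, Eq. (8))

$$\frac1{|\mathcal T_j(t)|}\sum_{r\in\mathcal T_j(t)}\nabla f(\mathcal X_c^{(r)},\theta_j^{(r)}).\tag{3}$$

These features are the columns of a matrix $G^{(t-1)}\in\mathbb R^{Kd\times C}$. Each model is broadcast once every $KP$ rounds, so

$$|\mathcal T_j(t)|\ \ge\ n_t:=\Big\lfloor\frac{t-1}{KP}\Big\rfloor\qquad(1\le t\le T_{\rm cl}).\tag{4}$$

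**Spectral clustering.** The partition is computed from the feature matrix $G=(g_1,\dots,g_C)$ as follows, with ties resolved by any fixed rule.

- (a) Let $\hat U\in\mathbb R^{Kd\times K}$ consist of $K$ leading left singular vectors of $G$. Thus $\hat U$ minimizes $\|G-UU^\top G\|_F$ subject to $U^\top U=I_K$.
- (b) Choose labels $z_c\in[K]$ and centers $h_1,\dots,h_K\in\mathbb R^K$ that minimize $\sum_c\|\hat U^\top g_c-h_{z_c}\|^2$.
- (c) Match the $K$ groups bijectively to the $K$ models so that as many clients as possible keep their current model.

## 4. Theoretical Analysis

The index of a model need not be the index of the class it serves. KKV therefore follow the model that is most popular within each class.

**Definition 1** (Plurality model; KKV). Let $\hat\theta_k^{(t)}=\theta_m^{(t)}$, where $m$ maximizes $|\mathcal S_k^*\cap\mathcal S_m^{(t)}|$.

We fix a rule for ties. The choice is immaterial, because no tie occurs on the event used in the proof.

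**Assumption 1** (Bounded variance). For all $c,t$ and every fixed $\theta$, $\ \mathbb E\|e_c^{(t)}(\theta)\|^2\le v^2/b$.

**Assumption 2** (Average gradient gap). There is $\Delta_g>0$ such that, almost surely, for all $k\ne k'$ and all $j,t$ with $\mathcal T_j(t)\neq\emptyset$,

$$\Big\|\frac1{|\mathcal T_j(t)|}\sum_{r\in\mathcal T_j(t)}\big(\nabla F_k(\theta_j^{(r)})-\nabla F_{k'}(\theta_j^{(r)})\big)\Big\|>\Delta_g .$$

**Assumption 3.** Each $F_k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Our Assumption 1 is the variance part of KKV's Assumption 2. Our Assumptions 2 and 3 are their Assumptions 3 and 4. We do not need their other conditions, which include Gaussian noise, $C\rho\ge2$, $Kd\ge C\ge(\log Kd)^{3/2}$ and an almost sure bound $\|\theta\|\le\omega$.

### (1) Clustering performance

Let $\mathcal E_t$ be the event that the partition at the start of round $t$ is *exact*, meaning that $\{\mathcal S_1^{(t)},\dots,\mathcal S_K^{(t)}\}=\{\mathcal S_1^*,\dots,\mathcal S_K^*\}$ as unordered collections. The following lemma is proved in Appendix B.1.

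**Lemma 1.** *Under Assumptions 1 and 2, for $KP<t\le T_{\rm cl}$,*

$$\Pr(\mathcal E_t\text{ fails})\le\frac{12\,Cv^2}{\Delta_g^2\,b\,n_t}.$$

**Remark 1** (Fraction of misclustered clients). This fraction, $W(t)$, lies in $[0,1]$ and vanishes on $\mathcal E_t$. Markov's inequality therefore gives $W(t)\le12Cv^2/(\delta\Delta_g^2bn_t)$ with probability at least $1-\delta$. This implies the bound $\mathcal O(1/(\delta^2t))$ in Lemma 1 of KKV.

### (2) Contractive property

The next two statements are proved in Appendices B.2 and B.3.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and take $\gamma=\frac2{C(\mu+L)}$. Suppose that $KP<t<T_{\rm cl}$ and*

$$n_t\ge\frac{48\,Cv^2}{\delta\,\Delta_g^2\,b}.\tag{5}$$

*Then, for each $k\in[K]$, with probability at least $1-\delta$,*

$$\|\hat\theta_k^{(t+1)}-\theta_k^*\|\le\sqrt{1-\frac{4\rho\mu L}{(\mu+L)^2}}\;\|\hat\theta_k^{(t)}-\theta_k^*\|+\frac{3v}{(\mu+L)\sqrt{\delta bC}}.\tag{6}$$

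**Corollary 1** (Theorem 1 of KKV). *Let Assumptions 1–4 of KKV hold, let $\delta\in(0,1)$, and take $\gamma=\frac2{C(\mu+L)}$. Fix any $\lambda\ge48$ and suppose that*

$$T_{\rm cl}>t>\frac{\lambda K^2PCv^2}{\delta^2\Delta_g^2\rho b}+KP+1.$$

*Then, for each $k\in[K]$, with probability at least $1-\delta$,*

$$\|\hat\theta_k^{(t+1)}-\theta_k^*\|\le\sqrt{1-\frac{3\rho\mu L}{(\mu+L)^2}}\;\|\hat\theta_k^{(t)}-\theta_k^*\|+\epsilon^{(t)},$$

*where*

$$\epsilon^{(t)}=\frac{6v}{\delta(\mu+L)\sqrt{bC\rho\Big(1-\frac{\lambda KCv^2}{4\rho\Delta_g^2\delta^2n_tb}\Big)}}+\frac{\lambda L\omega KCv^2}{(\mu+L)\Delta_g^2\delta^2n_tb}+\frac{3\sqrt\lambda K^2v^2}{(\mu+L)\delta^2\Delta_g\sqrt{n_tb}}.$$

KKV take $\lambda=(96\sqrt2\,\zeta')^2+1$ for a universal constant $\zeta'\ge4$, so their value is covered.

**Remark 2** (Source of the simplification). Let $E$ be the noise in the feature matrix. With probability at least $1-\delta$, Lemma 3 of KKV bounds its spectral norm by a constant times $Cv/(\delta\sqrt{n_tb})$. Adding variances bounds even its Frobenius norm by $\sqrt{KC}\,v/\sqrt{\delta n_tb}$ with the same probability. Since $K\le C$, the elementary bound is the stronger one. It is strong enough to give exact recovery at the times covered by their theorem.

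## 5. Conclusion and Discussion

By the time the contraction theorem of KKV applies, CFL-GP has with high probability found the true classes. The proof shortens as follows.

| Step | KKV | This paper |
|---|---|---|
| Feature noise | Gaussian matrix concentration (their Lemmas 3 and 5) | A sum of variances |
| Clustering | A count of misclustered clients (their B.1) | No group mixes two classes |
| Label stability | Overlap counting (their Propositions 3–6 and Lemma 4) | Two equal partitions |
| Model update | Separate bounds for correct and incorrect clients (their B.2.3) | One stochastic gradient step |

Like KKV, we assume that the $K$-means problem in step (b) is solved exactly and that the number of models equals the number of distributions. Lemma 1 gives no information while $n_t\le12Cv^2/(\Delta_g^2b)$. In that earlier phase, spectral-norm estimates may still yield partial recovery when there are many clients.

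## A. Related Work

**Clustered federated learning.** The algorithm, the plurality model and the contraction theorem are due to KKV, and we know of no other proof of that theorem. Their treatment of misclustered gradients follows Ghosh et al. (2020). Werner et al. (2023) analyze different gradient-clustering algorithms under a bounded-variance assumption.

**Exact recovery before optimization.** The strategy of first recovering the classes exactly, and then arguing as if they were known, is not new. Armacki et al. (2022) use it for one-shot clustering of local models. KKV also use it in their Proposition 1, which concerns training after the partition is frozen. There it rests on their matrix concentration bound and requires a number of cycles quadratic in $C$. Our observation is that a number linear in $C$ suffices, by a second-moment bound, so the strategy covers the whole range of their Theorem 1.

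**Spectral clustering.** The two comparisons and the Pythagorean step in Lemma 2 are the argument of Drineas et al. (2004) that clustering in the leading singular subspace gives a 2-approximation for $K$-means. Deducing correct labels from the Frobenius error of the fitted centers is also standard. See Lei and Rinaldo (2015, Lemma 5.3) and Löffler et al. (2021, Lemma 4.2), the latter of which KKV follow. We need only the case with no errors, and we prove it directly.

## B. Technical Results

The models depend on earlier noise, so we first record that variances still add. Let $I$ be a finite deterministic set of client–round pairs $(c,r)$. Let each $x_{c,r}\in\mathbb R^d$ be determined by the initial state and the minibatches of rounds before $r$. Then

$$\mathbb E\Big\|\sum_{(c,r)\in I}e_c^{(r)}(x_{c,r})\Big\|^2\le\frac{|I|\,v^2}{b}.\tag{7}$$

To see this, order the minibatches by round and then by client. Condition on the initial state and on all minibatches preceding $\mathcal X_c^{(r)}$. This fixes $x_{c,r}$ and all earlier summands, and it leaves the law of $\mathcal X_c^{(r)}$ unchanged. The summand indexed by $(c,r)$ thus has conditional mean zero and, by Assumption 1, conditional second moment at most $v^2/b$. Hence the cross terms vanish in expectation, and (7) follows.

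### B.1. Proof of Lemma 1

#### B.1.1. Spectral clustering

**Lemma 2.** *Let $G=A+E$, where the column $a_c$ of $A$ depends only on the true class of $c$. If steps (a) and (b) give two distinct clients $c,c'$ the same label, then*

$$\|a_c-a_{c'}\|^2\le12\,\|E\|_F^2.$$

*Proof.* Put $Q=\hat U\hat U^\top$, and let $B$ be the matrix whose $c$-th column is $\hat Uh_{z_c}$.

The matrix $A$ has at most $K$ distinct columns, so some $U$ with $U^\top U=I_K$ satisfies $UU^\top A=A$. Optimality in step (a) gives

$$\|G-QG\|_F\le\|(I-UU^\top)G\|_F=\|(I-UU^\top)E\|_F\le\|E\|_F.$$

Since $\hat U$ is an isometry, the minimum in step (b) equals $\|QG-B\|_F^2$. The true labels, with centers $\hat U^\top a_c$, are one candidate in that minimization. Therefore

$$\|QG-B\|_F\le\|\hat U^\top(G-A)\|_F\le\|E\|_F.$$

The columns of $QG-B$ lie in the range of $\hat U$, and those of $G-QG$ are orthogonal to it. By Pythagoras' theorem $\|G-B\|_F\le\sqrt2\,\|E\|_F$, and so $\|A-B\|_F\le(1+\sqrt2)\|E\|_F$.

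If $z_c=z_{c'}$, then columns $c$ and $c'$ of $B$ are the same vector $y$. Hence

$$\|a_c-a_{c'}\|^2\le2\|a_c-y\|^2+2\|a_{c'}-y\|^2\le2\|A-B\|_F^2\le12\,\|E\|_F^2.\qquad\square$$

#### B.1.2. Probability of exact recovery

Since $KP<t\le T_{\rm cl}$, every model has been broadcast before round $t$. The features change only when the partition is recomputed, so the partition at the start of round $t$ was computed from $G^{(t-1)}$.

Substitute (1) into (3) to write $G^{(t-1)}=A+E$, where $A$ collects the averaged population gradients and $E$ the averaged noise. The column $a_c$ depends only on the class of $c$. Applying Assumption 2 to each of its $K$ blocks gives, almost surely,

$$\|a_c-a_{c'}\|^2>K\Delta_g^2\qquad\text{whenever }k_c^*\ne k_{c'}^*.$$

Suppose that $12\|E\|_F^2\le K\Delta_g^2$. By Lemma 2, no group contains clients from two classes. There are $K$ nonempty classes and only $K$ groups, so each class is exactly one group. That is, $\mathcal E_t$ holds.

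By (4), each of the $KC$ blocks of $E$ is an average of at least $n_t$ noise terms. Thus (7) gives $\mathbb E\|E\|_F^2\le KCv^2/(bn_t)$. By Markov's inequality,

$$\Pr(\mathcal E_t\text{ fails})\le\Pr\big(12\|E\|_F^2>K\Delta_g^2\big)\le\frac{12\,Cv^2}{\Delta_g^2\,b\,n_t}.\qquad\square$$

### B.2. Proof of Theorem 1

We use the standard estimate for one gradient step (Nesterov, 2004, Theorem 2.1.15), which also appears in KKV's proof. If $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $x^*$, and $0<\eta\le2/(\mu+L)$, then for every $x$,

$$\|x-\eta\nabla F(x)-x^*\|^2\le\Big(1-\frac{2\eta\mu L}{\mu+L}\Big)\|x-x^*\|^2.\tag{8}$$

**The good event.** Put $\xi=\sum_{c\in\mathcal S_k^*}e_c^{(t)}(\hat\theta_k^{(t)})$. The model $\hat\theta_k^{(t)}$ is determined before round $t$, so (7) gives $\mathbb E\|\xi\|^2\le Cv^2/b$. By Markov's inequality, the bound

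$$\|\xi\|\le v\sqrt{\frac{2C}{\delta b}}\tag{9}$$

fails with probability at most $\delta/2$. Since $t+1\le T_{\rm cl}$ and $n_{t+1}\ge n_t$, Lemma 1 and (5) show that each of $\mathcal E_t$ and $\mathcal E_{t+1}$ fails with probability at most $\delta/4$. All three events therefore hold with probability at least $1-\delta$. We argue on their intersection.

**Index matching.** The unordered partitions at times $t$ and $t+1$ coincide. If round $t$ recomputes the partition, some matching in step (c) lets every client keep its model, so an optimal matching does so. Otherwise the assignment is unchanged by definition. In both cases, a single index $m$ satisfies $\mathcal S_m^{(t)}=\mathcal S_m^{(t+1)}=\mathcal S_k^*$. Hence $\hat\theta_k^{(t)}=\theta_m^{(t)}$ and $\hat\theta_k^{(t+1)}=\theta_m^{(t+1)}$.

**Model update.** Equation (2) now reads

$$\hat\theta_k^{(t+1)}=\hat\theta_k^{(t)}-\eta\nabla F_k(\hat\theta_k^{(t)})-\gamma\xi,\qquad\eta=\gamma|\mathcal S_k^*|\in\Big[\frac{2\rho}{\mu+L},\frac2{\mu+L}\Big].$$

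The triangle inequality, (8) and (9) give

$$\|\hat\theta_k^{(t+1)}-\theta_k^*\|\le\sqrt{1-\frac{4\rho\mu L}{(\mu+L)^2}}\;\|\hat\theta_k^{(t)}-\theta_k^*\|+\frac{2\sqrt2\,v}{(\mu+L)\sqrt{\delta bC}}.$$

Since $2\sqrt2<3$, this proves (6). $\square$

### B.3. Proof of Corollary 1

The assumptions of KKV imply ours. The hypothesis on $t$ gives $KP<t<T_{\rm cl}$ and

$$n_t>\frac{t-1}{KP}-1>\frac{\lambda KCv^2}{\delta^2\Delta_g^2\rho b}\ge\frac{48\,Cv^2}{\delta\Delta_g^2b},$$

so Theorem 1 applies. Its contraction factor is smaller than the one in the corollary.

The same display shows that $1-\frac{\lambda KCv^2}{4\rho\Delta_g^2\delta^2n_tb}$ lies in $(3/4,1]$. The last two terms of $\epsilon^{(t)}$ are nonnegative and $\rho,\delta\le1$, so

$$\epsilon^{(t)}\ge\frac{6v}{\delta(\mu+L)\sqrt{bC\rho}}\ge\frac{3v}{(\mu+L)\sqrt{\delta bC}}.$$

Thus (6) implies the stated inequality. $\square$
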